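\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Where Does the Anchor Fall?\\ A Short Proof for Biased Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Community Notes ranks fact-checking notes by a quality score fitted with Biased Matrix Factorization (BMF). Gamba, Ha, Romero and Schoenebeck showed that, as the $L_2$ penalty vanishes, this score becomes the rating of a reviewer whose ideology, the \emph{anchor}, is a strict fraction of the pool's mean. We give a self-contained proof of their theorem, about a page long, that also covers its version with reviewer intercepts. The centered rows of the rating matrix lie on a line, and an exact fit chooses an origin and a unit on that line. Completing one square removes the unit and leaves a strictly convex function of the origin, whose derivative gives the formula for the anchor. The same function shows that the anchor stays bounded however skewed the pool is, and the argument extends to several ideological dimensions.
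\end{abstract}

\section{Introduction}
\label{sec:intro}

A reviewer on X may praise a fact-checking note because it is good or because it suits the reviewer's politics. Community Notes tries to tell these reasons apart by fitting Biased Matrix Factorization (BMF) to the ratings \citep{wojcik}. In the simplest model of this task, a reviewer of ideology $u_i$ gives a note of quality $q_j$ and leaning $v_j$ the rating
\[
r_{ij}=q_j+u_iv_j .
\]
The pair $(q+\gamma v,\,u-\gamma\one)$ explains these ratings as well as $(q,u)$ does, so it falls to the regularizer to pick the \emph{anchor} $\gamma$. \citet[Theorem~10]{gambaA} determined its choice: under natural moment conditions, the $L_2$ penalty picks a strict fraction of the mean ideology. \textbf{Our aim is to derive their theorem directly from the objective.}

The original proof classifies the prediction-preserving maps of BMF as a five-parameter gauge family and derives a balance equation for each parameter. It then eliminates three parameters by an inner minimization and shows that the remaining nonlinear system has one root. We replace these stages with two observations:

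\begin{enumerate}
\item \textbf{An exact fit parametrizes a known line.} The centered rows of the rating matrix determine a line, on which the fit can only choose an origin $\gamma$ and a unit $\tau$. Everything else in the fit is an orthogonal remainder that adds to the penalty (Lemma~\ref{lem:line}).
\item \textbf{The anchor minimizes a convex function of one variable.} Up to a constant, the penalty is a strictly convex function of $\gamma$ plus a perfect square. Setting the square and the derivative to zero gives the two equations of the theorem, together with existence, uniqueness and global optimality (Theorem~\ref{thm:main}).
\end{enumerate}

The proof uses Pythagoras' theorem, one derivative, and compactness of a closed ball. It relies on no result of the original paper.

\paragraph{Related work.}
BMF comes from recommender systems \citep{koren}. The model, the theorem and the shift and scale symmetries studied here are due to \citet{gambaA}, whose proof is the only earlier one we know. Their sequel on strategic reviewers uses the theorem and records the two-parameter family of exact fits for the model without reviewer and global intercepts \citep[Lemma~1]{gambaB}. Lemma~\ref{lem:line} proves that description afresh and accounts for the intercepts.

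Our tools are standard. Centering is the usual device of two-way analysis of variance; \citet{alimohammadi} apply it to the Community Notes model in a consistency analysis that also uses the nuclear norm. Completing the square is the rank-one case of the factorization formula for that norm \citep{srebro}, and \citet{moon} use the norm to resolve a similar ambiguity in panel regression. The passage to the limit is the textbook argument for penalty methods \citep{fiacco}, and it starts from the same inequality as \citet[Proposition~8]{gambaA}. Our contribution is to combine these tools so that the theorem becomes a scalar convex problem.

\section{Biased Matrix Factorization and Its Exact Fits}
\label{sec:setup}

\subsection{The Estimator}

There are $n$ reviewers and $m$ notes, and every rating $r_{ij}\in\R$ is observed. We write $\|\cdot\|$ for the Euclidean norm and $\one$ for the all-ones vector of the appropriate length.

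\begin{definition}[BMF]
Fix positive weights $\lambda_c,\lambda_b,\lambda_q,\lambda_u,\lambda_v$. For $\theta=(\hat c,\hat b,\hat q,\hat u,\hat v)$ with $\hat c\in\R$, $\hat b,\hat u\in\R^n$ and $\hat q,\hat v\in\R^m$, the \emph{risk} and the \emph{penalty} are
\begin{align*}
R(\theta)&=\sum_{i,j}\bigl(r_{ij}-\hat c-\hat b_i-\hat q_j-\hat u_i\hat v_j\bigr)^2,\\
\Lambda(\theta)&=\lambda_c\hat c^2+\lambda_b\|\hat b\|^2+\lambda_q\|\hat q\|^2+\lambda_u\|\hat u\|^2+\lambda_v\|\hat v\|^2 .
\end{align*}
For $\lambda>0$, BMF returns any global minimizer $\theta_\lambda$ of $R+\lambda\Lambda$. An \emph{exact fit} is a $\theta$ with $R(\theta)=0$.
\end{definition}

A minimizer exists because the objective is continuous and tends to infinity with $\theta$.

\subsection{The Ratings}

Means $\mu$, variances $\sigma^2$ and covariances are empirical, taken over reviewers or over notes.

\begin{definition}[Rating model]
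\label{def:model}
The ratings are $r_{ij}=c+b_i+q_j+u_iv_j$, where
\[
\sigma_u^2>0,\qquad \sigma_v^2>0,\qquad \mu_q=\mu_v=\Cov(q,v)=0,\qquad c+\mu_b=\Cov(b,u)=0 .
\]
\end{definition}

These are the hypotheses of \citet[Theorem~10]{gambaA} in the more general form given in its footnote; their main statement is the case $c=b_i=0$. The condition $\sigma_v^2>0$ is implicit there, since their formula would otherwise divide by zero. With $a=c\one+b$, the hypotheses say that $u$ is not constant, $v\neq0$, and
\[
\one,\ q,\ v\ \text{ are pairwise orthogonal in }\R^m,\qquad a\ \text{ is orthogonal to }\one\text{ and }u\text{ in }\R^n .
\]

\paragraph{Running example.}
Two reviewers with $u=(-0.2,\,6.2)$ rate three notes with $q=(0.1,\,-0.2,\,0.1)$ and $v=(-1,\,0,\,1)$. We take $a=0$ and set all five weights to $1$. The mean ideology is $\mu_u=3$, and $\sigma_u=3.2$.

\subsection{Exact Fits Parametrize a Line}

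For every $\gamma\in\R$ and $\tau\ne0$, the parameter vector
\[
\theta_{\gamma,\tau}=\bigl(0,\ a,\ q+\gamma v,\ \tau(u-\gamma\one),\ v/\tau\bigr)
\]
is an exact fit. Any other exact fit has a larger penalty than one of these.

\begin{lemma}[Orthogonal remainder]
\label{lem:line}
For every exact fit $\theta$ there are $\gamma\in\R$ and $\tau\neq0$ such that
\[
\Lambda(\theta)=\Lambda(\theta_{\gamma,\tau})+\Lambda(\theta-\theta_{\gamma,\tau}).
\]
\end{lemma}

\begin{proof}
Row $i$ of an exact fit reads
\begin{equation}
(\hat c+\hat b_i)\one+\hat q+\hat u_i\hat v=a_i\one+q+u_iv .
\label{eq:row}
\end{equation}
Write $x^\circ=x-\mu_x\one$. Centering \eqref{eq:row} gives $\hat q^\circ+\hat u_i\hat v^\circ=q+u_iv$. The right side takes at least two values as $i$ varies, so $\hat q^\circ+\R\hat v^\circ$ and $q+\R v$ are the same line. Hence $\hat q^\circ=q+\gamma v$ and $\hat v^\circ=v/\tau$ for some $\gamma$ and $\tau\ne0$, and substituting back gives $\hat u=\tau(u-\gamma\one)$.

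Taking means in \eqref{eq:row} shows that $\hat b-a$ lies in the span of $\one$ and $\hat u$. This is the span of $\one$ and $u$, so $\hat b-a$ is orthogonal to $a$. Therefore
\[
\theta_{\gamma,\tau}=(0,\,a,\,\hat q^\circ,\,\hat u,\,\hat v^\circ)
\qquad\text{and}\qquad
\theta-\theta_{\gamma,\tau}=(\hat c,\,\hat b-a,\,\mu_{\hat q}\one,\,0,\,\mu_{\hat v}\one)
\]
are orthogonal block by block, and Pythagoras' theorem gives the claim.
\end{proof}

\section{How Completing a Square Locates the Anchor}
\label{sec:anchor}

The fitted quality is a point on the line $q+\R v$, and the penalty pulls it toward two places. The quality term favors the point nearest zero, which is $q$. The two factor terms, once balanced against each other, charge for the root-mean-square distance to the centered rows, and so favor their centroid $q+\mu_uv$. The anchor ends up between the two.

\paragraph{Notation.}
Let $\kappa=\lambda_q/\lambda_u$ and $\rho=m/n$. We have $\|v\|^2=m\sigma_v^2$, and we put
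\[
D(\gamma)=\|u-\gamma\one\|=\sqrt{n\,[\sigma_u^2+(\mu_u-\gamma)^2]}>0 .
\]

\subsection{Main Result: The Anchor Is a Fraction of the Mean}

\begin{theorem}[{\citealp[Theorem~10]{gambaA}}]
\label{thm:main}
For ratings as in Definition~\ref{def:model}, the system
\begin{equation}
\gamma=\frac{\mu_u}{1+\kappa\rho\sigma_v^2/\tau^2},\qquad
\tau^4=\frac{\lambda_vm\sigma_v^2}{\lambda_un\,[\sigma_u^2+(\mu_u-\gamma)^2]}
\label{eq:system}
\end{equation}
has exactly one solution $(\gamma^*,\tau^*)$ with $\tau^*>0$. The exact fits of least penalty are $\theta_{\gamma^*,\pm\tau^*}$, and as $\lambda\to0$ the output $\theta_\lambda$ converges to $\theta_{\gamma^*,\tau^*}$ up to the common sign of $\hat u$ and $\hat v$. In particular $\hat q\to q+\gamma^*v$, and $\gamma^*=s\mu_u$ with $s\in(0,1)$.
\end{theorem}

The original statement allows an additive constant $\beta$ in the limit of $\hat q$; that constant is zero.

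\begin{proof}
\textbf{Step 1: Complete the square.} Since $q$ is orthogonal to $v$,
\[
\Lambda(\theta_{\gamma,\tau})=\lambda_b\|a\|^2+\lambda_q\|q\|^2+f(\gamma)+\Bigl(\sqrt{\lambda_u}\,\tau D(\gamma)-\sqrt{\lambda_v}\,\|v\|/\tau\Bigr)^2,
\]
where
\begin{equation}
f(\gamma)=\lambda_q\|v\|^2\gamma^2+2\sqrt{\lambda_u\lambda_v}\,\|v\|\,D(\gamma).
\label{eq:f}
\end{equation}
The function $f$ is a strictly convex quadratic plus a smooth, positive, convex function. So it has a unique minimizer $\gamma^*$, which is the only zero of $f'$. The square vanishes exactly when
\begin{equation}
\tau^2=\sqrt{\lambda_v/\lambda_u}\;\|v\|/D(\gamma).
\label{eq:tau}
\end{equation}
Let $\tau^*>0$ satisfy \eqref{eq:tau} at $\gamma^*$. By Lemma~\ref{lem:line}, the exact fits of least penalty are precisely $\theta_{\gamma^*,\pm\tau^*}$.

\textbf{Step 2: Differentiate once.} Equation \eqref{eq:tau} is equivalent to the second equation of \eqref{eq:system}. When it holds, $D'(\gamma)=n(\gamma-\mu_u)/D(\gamma)$ gives
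\[
\tfrac12f'(\gamma)=\lambda_qm\sigma_v^2\,\gamma+\lambda_un\tau^2(\gamma-\mu_u),
\]
so $f'(\gamma)=0$ is equivalent to the first equation. Thus $(\gamma^*,\tau^*)$ is the only solution with $\tau>0$, and $s=(1+\kappa\rho\sigma_v^2/\tau^{*2})^{-1}$ lies in $(0,1)$.

\textbf{Step 3: Let $\lambda\to0$.} Let $\Lambda^*$ be the least penalty of an exact fit. Comparing $\theta_\lambda$ with such a fit gives
\[
R(\theta_\lambda)+\lambda\Lambda(\theta_\lambda)\le\lambda\Lambda^* .
\]
So $\theta_\lambda$ stays in the compact set $\{\Lambda\le\Lambda^*\}$, and $R(\theta_\lambda)\to0$. Every limit point is therefore an exact fit of least penalty, that is, one of $\theta_{\gamma^*,\pm\tau^*}$. These two differ only in the common sign of $\hat u$ and $\hat v$, and both have $\hat q=q+\gamma^*v$.
\end{proof}

In the running example, $f(\gamma)=2\gamma^2+4\sqrt{3.2^2+(3-\gamma)^2}$ is minimized at $\gamma^*=0.6$, with $\tau^*=s^{1/2}\sqrt{5}/2=1/2$ and $s=1/5$. The fitted qualities tend to $(-0.5,\,-0.2,\,0.7)$, which places the first note below the second although it is better.

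\subsection{A Consequence: The Anchor Saturates}

Writing $f'(\gamma^*)=0$ without $\tau$ shows how far a skewed pool can move the anchor.

\begin{corollary}[Bounded anchor]
\label{cor:bounded}
Let $L=\sqrt{\lambda_u\lambda_v}/(\lambda_q\sqrt\rho\,\sigma_v)$. Then $\gamma^*$ is the unique solution of
\[
\gamma=L\,\frac{\mu_u-\gamma}{\sqrt{\sigma_u^2+(\mu_u-\gamma)^2}} .
\]
Hence $|\gamma^*|<L$ for every reviewer pool, and $\gamma^*\to\pm L$ as $\mu_u\to\pm\infty$ with $L$ and $\sigma_u$ fixed.
\end{corollary}

\begin{proof}
The equation is $f'(\gamma)=0$ divided by $2\lambda_q\|v\|^2$. The fraction has absolute value less than $1$, which gives the bound. Since $\gamma^*$ is bounded, the fraction tends to $\pm1$ as $\mu_u\to\pm\infty$.
\end{proof}

This accounts for the flattening of the anchor curve at large $|\mu_u|$ in \citet[Figure~3]{gambaA}. It also shows that the five weights affect the anchor only through $\sqrt{\lambda_u\lambda_v}/\lambda_q$.

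\section{Several Ideological Axes: The Same Argument}
\label{sec:multi}

\citet{gambaA} leave open the location of the anchor when ideologies have dimension $d>1$. In our proof, the line becomes a $d$-dimensional affine subspace and the product $\|v\|D(\gamma)$ becomes a nuclear norm $\|\cdot\|_*$, the sum of the singular values. Let $U\in\R^{n\times d}$ and $V\in\R^{m\times d}$ have rows $u_i^\top$ and $v_j^\top$. BMF now fits matrices $\hat U,\hat V$ of the same shapes, penalized by their squared Frobenius norms.

\begin{proposition}[The anchor in dimension $d$]
\label{prop:multi}
Let $r=\one q^\top+UV^\top$, where the $u_i$ affinely span $\R^d$, $V$ has rank $d$, and $\one^\top q$, $\one^\top V$ and $q^\top V$ all vanish. As $\lambda\to0$, $\hat q\to q+V\gamma^*$, where $\gamma^*\in\R^d$ is the unique minimizer of
\[
f_d(\gamma)=\lambda_q\|V\gamma\|^2+2\sqrt{\lambda_u\lambda_v}\,\bigl\|(U-\one\gamma^\top)V^\top\bigr\|_* .
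\]
Moreover $\gamma^*=S\mu_u$ for a matrix $S$, depending on the data and weights, whose eigenvalues lie in $(0,1)$. In particular $\hat q\to q$ if and only if $\mu_u=0$. The proof is in Appendix~\ref{app:multi}.
\end{proposition}

\section{Discussion and Conclusion}

The anchor of BMF is the minimizer of the convex function \eqref{eq:f}. The two coupled equations in the theorem say that its derivative vanishes and that a square is zero.

\emph{The role of each hypothesis.} The conditions $\sigma_u^2,\sigma_v^2>0$ make the centered rows determine a line. The conditions on the means and on $\Cov(b,u)$ make the remainder in Lemma~\ref{lem:line} orthogonal. The condition $\Cov(q,v)=0$ enters only in Step~1. Without it, $f$ gains the linear term $2\lambda_qm\Cov(q,v)\gamma$ and remains strictly convex. Step~2 then gives $\gamma^*=s\mu_u-(1-s)\Cov(q,v)/\sigma_v^2$, in agreement with the formula that follows Corollary~14 of \citet{gambaA}.

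\emph{Limitations and future work.} Like the original theorem, our results concern global minimizers, complete and noiseless ratings, and the limit $\lambda\to0$. We do not revisit the original paper's results on noise or its experiments. At a fixed $\lambda>0$ the fit is no longer exact and Lemma~\ref{lem:line} does not apply. An equally direct description of the anchor in that regime would bring the analysis closer to the deployed system.

\begin{thebibliography}{9}

\bibitem[Alimohammadi et~al.(2026)]{alimohammadi}
Y.~Alimohammadi, K.~Huang, C.~Borgs, and J.~Chayes.
Auditing the auditors: Does community-based moderation get it right?
arXiv:2603.18053, 2026.

\bibitem[Fiacco and McCormick(1968)]{fiacco}
A.~V. Fiacco and G.~P. McCormick.
\emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}.
Wiley, 1968.

\bibitem[Gamba et~al.(2026a)]{gambaA}
D.~Gamba, S.~Ha, D.~M. Romero, and G.~Schoenebeck.
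Can ideologues agree on quality? From non-identifiable latent factors to collective outcomes.
arXiv:2611.28615, 2026.

\bibitem[Gamba et~al.(2026b)]{gambaB}
D.~Gamba, S.~Ha, D.~M. Romero, and G.~Schoenebeck.
Can strategic ideologues agree on quality? Incentives in latent factor models.
arXiv:2612.04717, 2026.

\bibitem[Koren et~al.(2009)]{koren}
Y.~Koren, R.~Bell, and C.~Volinsky.
Matrix factorization techniques for recommender systems.
\emph{Computer}, 42(8):30--37, 2009.

\bibitem[Moon and Weidner(2018)]{moon}
H.~R. Moon and M.~Weidner.
Nuclear norm regularized estimation of panel regression models.
arXiv:1810.10987, 2018.

\bibitem[Srebro et~al.(2004)]{srebro}
N.~Srebro, J.~D.~M. Rennie, and T.~S. Jaakkola.
Maximum-margin matrix factorization.
In \emph{Advances in Neural Information Processing Systems 17}, pages 1329--1336, 2004.

\bibitem[Wojcik et~al.(2022)]{wojcik}
S.~Wojcik et~al.
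Birdwatch: Crowd wisdom and bridging algorithms can inform understanding and reduce the spread of misinformation.
arXiv:2210.15723, 2022.

\end{thebibliography}

\appendix

\section{Proof for Several Axes (Section~\ref{sec:multi})}
\label{app:multi}

This appendix is not needed for Theorem~\ref{thm:main}. We use the following fact \citep{srebro}: if $X=AB^\top$, then $\|A\|_F^2+\|B\|_F^2\ge2\|X\|_*$. Equality holds for $A=Y\Sigma^{1/2}$ and $B=Z\Sigma^{1/2}$, where $X=Y\Sigma Z^\top$ is a compact singular value decomposition. After rescaling the factors, for $X$ of rank $d$ this reads
\begin{equation}
\min_{X=\hat U\hat V^\top}\ \lambda_u\|\hat U\|_F^2+\lambda_v\|\hat V\|_F^2=2\sqrt{\lambda_u\lambda_v}\,\|X\|_* ,
\label{eq:nuclear}
\end{equation}
where $\hat U$ and $\hat V$ have $d$ columns.

\begin{proof}[Proof of Proposition~\ref{prop:multi}]
Let $\theta$ be an exact fit, and let $\hat V^\circ$ be $\hat V$ with its columns centered. Centering row $i$ of the ratings gives $\hat q^\circ+\hat V^\circ\hat u_i=q+Vu_i$. These points affinely span the $d$-dimensional affine subspace $q+V\R^d$, which must therefore equal $\hat q^\circ+\hat V^\circ\R^d$. Hence, for some $\gamma\in\R^d$ and some invertible $G\in\R^{d\times d}$,
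\[
\hat q^\circ=q+V\gamma,\qquad \hat V^\circ=VG^{-1},\qquad \hat u_i=G(u_i-\gamma).
\]
In particular $\hat U(\hat V^\circ)^\top=X_\gamma$, where $X_\gamma=(U-\one\gamma^\top)V^\top$ has rank $d$. By Pythagoras' theorem and \eqref{eq:nuclear},
\[
\Lambda(\theta)\ \ge\ \lambda_q\|\hat q^\circ\|^2+\lambda_u\|\hat U\|_F^2+\lambda_v\|\hat V^\circ\|_F^2\ \ge\ \lambda_q\|q\|^2+f_d(\gamma).
\]
The first inequality is strict unless $\hat c=0$, $\hat b=0$, and $\hat q$ and $\hat V$ are centered. For every $\gamma$ the final bound is attained by an exact fit: take $\hat c=0$, $\hat b=0$, $\hat q=q+V\gamma$, and an optimal factorization of $X_\gamma$ in \eqref{eq:nuclear}.

The function $f_d$ is a positive definite quadratic form plus a nonnegative convex function, so it has a unique minimizer $\gamma^*$. Thus exact fits of least penalty exist, and all of them have $\hat q=q+V\gamma^*$. The compactness argument in Step~3 of Theorem~\ref{thm:main} gives the convergence of $\hat q$.

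Finally, take an exact fit of least penalty and vary $\gamma$ with its matrix $G$ held fixed. The fit stays exact, so $\gamma^*$ minimizes $\lambda_q\|V\gamma\|^2+\lambda_u\sum_i\|G(u_i-\gamma)\|^2$. With the positive definite matrices $Q=\lambda_qV^\top V$ and $T=n\lambda_uG^\top G$, this gives $\gamma^*=S\mu_u$ for $S=(Q+T)^{-1}T$. If $Sx=\xi x$ with $x\in\mathbb{C}^d\setminus\{0\}$, then $\xi=\bar x^\top Tx/\bar x^\top(Q+T)x\in(0,1)$. So $S$ is invertible, and $V\gamma^*=0$ exactly when $\mu_u=0$.
\end{proof}

\end{document}
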